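# Removing the Largest Requirements from the Integrality Gap of Multi-survivable Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-survivable network design problem asks for a cheapest multigraph in which every two vertices $i,j$ are joined by $\min\{r_i,r_j\}$ edge-disjoint paths. Let the positive requirements be $r_1\ge r_2\ge\dots\ge r_n=r_l$. Boyd and Cameron bounded the integrality gap of the cut relaxation by about $\frac32 r_2/r_l$. We show that, for every $t$ with $2\le t<n$, the gap is at most

$$\frac1{r_l}\left(r_{t+1}+3+152\left\lceil\frac{\log t}{\log(2r_t/r_l)}\right\rceil\right),$$

and we give a deterministic polynomial-time algorithm with this guarantee. If exactly $t\ge2$ vertices have requirement above $r_l$, the bound is $1+O((\log t)/r_l)$, however large the network and the requirements are. It is $1+O(1/r_l)$, which is the optimal order, when $t$ is bounded by a constant or by a fixed polynomial in $r_t/r_l$. The bound is useful only for large $r_l$, and it does not improve the case of uniform requirements.

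## 1 Introduction

The centres of a network seldom need equal protection. Often every centre needs a common basic level of connectivity, while a smaller group, such as the main switching offices, needs much more. Networks with a single high level of connectivity can now be designed at nearly optimal cost if links may be duplicated. The resulting guarantee deteriorates once even two centres ask for substantially more than the rest. We show that such centres cost very little in the approximation ratio.

### 1.1 The Multi-SNDP and Multi-kEC Problems

Let $G=(V,E)$ be a complete graph with non-negative edge costs $c$ and non-negative integer vertex requirements $r_i$. The *multi-survivable network design problem* (multi-SNDP) asks for a minimum cost multiset of edges containing $\min\{r_i,r_j\}$ edge-disjoint paths between every two vertices $i,j$. The case in which all requirements equal $k$ is *multi-kEC*.

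Number the vertices of positive requirement $1,\dots,n$ so that $r_1\ge\dots\ge r_n$. The smallest and largest positive pairwise requirements are $r_l=r_n$ and $r_m=r_2$.

Jain [6] proved that the cut relaxation has integrality gap at most 2. If the distinct positive requirements are $\rho_1<\dots<\rho_q$ and $\rho_0=0$, the heuristic of Goemans and Bertsimas [4] has guarantee

$$\sum_{j=1}^q\frac{\lceil 3(\rho_j-\rho_{j-1})/2\rceil}{\rho_j}.$$

Boyd and Cameron [2] proved the bound $\lceil 3r_m/2\rceil/r_l$. Karger's randomized rounding [7] gives $1+O(\sqrt{(\log|V|)/r_l})$ when $r_l\ge\log|V|$.

Much more is known for multi-kEC. Karlin, Klein, Oveis Gharan and Zhang [8] obtained $1+5.06/\sqrt k$. Hershkowitz, Klein and Zenklusen [5] obtained $1+10/k$, and showed that the order $1/k$ cannot be improved unless P = NP. Nutov and Cohen [12] obtained $1+4/k$. Kumar and Swamy [9] obtained $1+2/k$ for even $k$ and $1+3/k$ for odd $k$; see also Nutov [11]. Raising every positive requirement to $r_m$ turns the last result into the bound $(r_m+2)/r_l$ or $(r_m+3)/r_l$ for multi-SNDP.

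Our main result, Theorem 1, replaces $r_m$ in this bound by any later requirement $r_{t+1}$. The price is an additive term in the numerator that is at most logarithmic in $t$.

The result has three limitations. It improves on 2 only when $r_l>155$. For multi-kEC it is weaker than [9]. Finally, we do not obtain $1+O(1/r_l)$ for all instances.

### 1.2 Related Methods and Overview

We use iterative relaxation. Laminar bases and the counting of edge ends come from Jain [6], and were applied to high connectivity in [3, 5]. The rule for discarding nearly satisfied cuts, the parity argument that keeps uncrossing valid, and the separation method are due to Kumar and Swamy [9], who treat uniform requirements and ask about more general ones.

With non-uniform requirements their process can stall. We show that in a stalled solution few vertices meet more than four fractional edges. We then force progress by gathering the ends of fractional edges along a cheap path, buying integral edges to preserve feasibility. These edges resemble the ghost values of [5], except that we pay for them. The gathering is organized by dyadic intervals, in the spirit of the dissection and patching of Arora [1].

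Section 2 collects the background. Section 3 proves the theorem and compares it with earlier bounds on a family of instances. Section 4 draws consequences for instances with few high requirements.

## 2 Metric Completion, Spanning Trees, and T-joins

Write $\delta(S)$ for the set of edges with exactly one end in $S$. The cut relaxation is

$$\text{minimize } cx\quad\text{subject to}\quad x(\delta(S))\ge\max_{i\in S,\,j\notin S}\min\{r_i,r_j\}\ \ (\emptyset\ne S\subsetneq V),\qquad x\ge0.$$

Denote its optimal value by $LP$. Let $G^+$ be the complete graph on $\{1,\dots,n\}$ whose costs are the shortest path distances in $G$. We use the following facts, which rest on the parsimonious property of [4].

**Proposition 1** (Boyd and Cameron [2], Proposition 3 and Lemmas 2 and 3). *The relaxation has the same value on $G^+$ as on $G$. A minimum spanning tree of $G^+$ costs at most $2LP/r_l$. For every vertex set $T$ of even size, a minimum $T$-join of $G^+$ costs at most $LP/r_l$.*

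A solution on $G^+$ becomes a solution on $G$ of the same cost when its edges are replaced by shortest paths. From now on we therefore assume that $V=\{1,\dots,n\}$ and that $c$ satisfies the triangle inequality.

Fix $t$ with $2\le t<n$, and call the vertices $1,\dots,t$ *hubs*.

**Corollary 1.** *One can find in polynomial time a Hamiltonian path of cost $L\le3LP/r_l$, and a tree $M$ on the hubs of cost at most $2LP/r_t$.*

*Proof.* Add to a minimum spanning tree a minimum $T$-join on its odd degree vertices, and shortcut an Euler tour of the result. This gives the path.

For $M$, apply Proposition 1 to the instance with requirement $r_t$ at the hubs and 0 elsewhere. Its relaxation has value at most $LP$. ∎

The *position* $\pi(v)\in[0,L]$ of a vertex is its distance from the start of the Hamiltonian path, measured along the path. The triangle inequality gives $c_{uv}\le|\pi(u)-\pi(v)|$.

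Two sets $A,B$ *overlap* if $A\cap B$, $A\setminus B$ and $B\setminus A$ are all non-empty. A family is *laminar* if no two members overlap. We need two further standard facts.

**Proposition 2** (Jain [6]; see [13, Lemma 23.15]). *If $A$ overlaps a member $B$ of a laminar family, then each of $A\cap B$, $A\cup B$, $A\setminus B$ and $B\setminus A$ overlaps fewer members of the family than $A$ does.*

**Proposition 3** (Nagamochi, Nishimura and Ibaraki [10]). *In a non-negatively weighted graph with minimum cut value $\lambda>0$, all cuts of value at most $2\lambda$ can be listed in deterministic polynomial time.*

## 3 Integrality Gap and Approximation Algorithm

Let $K$ be the even number in $\{r_{t+1}+2,\ r_{t+1}+3\}$, so that $K\ge4$. We represent each cut by its side $S$ not containing vertex 1. The requirement of this cut is $r_{\min S}$. Put

$$h(S)=\max\{K,\ r_{\min S}\}.$$

A *hub set* is a set $S\subseteq V\setminus\{1\}$ that contains a hub. Every other set has $h(S)=K$.

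A *state* $(z,F,x)$ consists of a non-negative integer vector $z$ on the edges, a multiset $F$ of edges, and a vector $x\in[0,1]^F$. Its cost is $cz+cx$. The *residual requirement* of $S$ is

$$g(S)=h(S)-z(\delta(S)).$$

A set is *live* if it is a hub set or has $g(S)\ge3$. Increasing $z$ never creates a live set. The state is *valid* if $x$ belongs to the polytope

$$\{y\in[0,1]^F:\ y(\delta_F(S))\ge g(S)\text{ for every live }S\}.\tag{1}$$

It is *settled* if $x$ is an extreme point of (1) and $0<x_e<1$ for all $e\in F$. A valid state with $F=\emptyset$ counts as settled. In such a state $z$ solves multi-SNDP: hub sets receive their full requirement, and every other set receives at least $K-2\ge r_{t+1}$.

**Lemma 1.** *A valid state can be turned into a settled state in polynomial time, without increasing the cost, decreasing $z$, or adding edges to $F$.*

*Proof.* Replace $x$ by a minimum cost extreme point of (1). Delete the edges of value 0, and transfer those of value 1 from $F$ to $z$. Validity is preserved. Repeat until no coordinate is integral.

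It remains to separate over (1). Given $y\in[0,1]^F$, use the weights $z+y$. The constraints of the hub sets are checked by computing a minimum cut between vertex 1 and each other hub. Next compute a global minimum cut. If its value is below $K-2$, it is live and violated. Otherwise its value is at least $K/2$, so Proposition 3 lists all cuts of value below $K$, and we test whether any of them is live. ∎

We call this procedure *settling*. A live set is *tight* if its constraint in (1) holds with equality at $x$. Let $\chi(S)\in\{0,1\}^F$ be the incidence vector of $\delta_F(S)$. The next lemma extends [9, Lemma 3.2] to allow hubs.

**Lemma 2.** *Let $A,B$ be overlapping tight sets in a settled state. Then $\chi(A)$ is a linear combination of $\chi(B)$ and the vectors of the tight sets among $A\cap B$, $A\cup B$, $A\setminus B$ and $B\setminus A$.*

*Proof.* We find a linear relation in which both $\chi(A)$ and $\chi(B)$ have non-zero coefficients, so we may interchange $A$ and $B$ freely.

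For edge weights $u$ and disjoint sets $X,Y$, let $u(X,Y)$ be the total weight between $X$ and $Y$. Then

$$u(\delta(A))+u(\delta(B))=u(\delta(A\cap B))+u(\delta(A\cup B))+2u(A\setminus B,\,B\setminus A),\tag{2}$$

$$u(\delta(A))+u(\delta(B))=u(\delta(A\setminus B))+u(\delta(B\setminus A))+2u(A\cap B,\,V\setminus(A\cup B)).\tag{3}$$

Call the pair $\{A\cap B,A\cup B\}$ or $\{A\setminus B,B\setminus A\}$ *usable* if both members are live and their $h$-values sum to at least $h(A)+h(B)$.

Suppose a pair is usable, and apply its identity to $w=z+x$. Both members must be tight, and the last term must vanish. As $x$ is positive, no edge of $F$ is counted in that term. Hence $\chi(A)+\chi(B)$ is the sum of the vectors of the pair, as required.

*Case 1: both $A$ and $B$ are hub sets.* The vertices $a=\min A$ and $b=\min B$ are hubs, and we may assume $a\le b$. If $b\in A$, then $\{A\cap B,A\cup B\}$ is usable. Otherwise $a<b$, so $a\in A\setminus B$ and $b\in B\setminus A$, and the other pair is usable.

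In the remaining cases, assume that neither pair is usable. Call $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ the *corners*. A set containing vertex 1 takes its value of $h$, and its status as live or tight, from its complement.

*Case 2: $A$ is a hub set and $B$ is not.* The sets $A\cup B$ and $A\setminus B$ are live and have $h$-value $h(A)$. The sets $B$, $A\cap B$ and $B\setminus A$ have $h$-value $K$. Since neither pair is usable, neither $A\cap B$ nor $B\setminus A$ is live.

*Case 3: neither is a hub set.* All corners have $h$-value $K$. Since $z(\delta(A))+z(\delta(B))\le2(K-3)$, identities (2) and (3) show that each pair has a live member. Each pair therefore has exactly one member that is not live. The two corresponding corners together form a side of $\delta(A)$ or of $\delta(B)$.

In both Case 2 and Case 3 we can thus name the corners $X_1,X_2,Y_1,Y_2$ so that:

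- the cuts of $X=X_1\cup X_2$ and $D=X_1\cup Y_1$ are $\delta(A)$ and $\delta(B)$, in some order;
- $h(X)=K$ and $z(\delta(X))\le K-3$, while $z(\delta(X_i))\ge K-2$ for $i=1,2$;
- $Y_1$ and $Y_2$ are live, and $h(Y_1)=h(Y_2)=h(D)$.

Now
$$2z(X_1,X_2)=z(\delta(X_1))+z(\delta(X_2))-z(\delta(X))\ge K-1.$$
Because $K$ is even, this gives $2z(X_1,X_2)\ge K$. Counting edges also gives, for all weights $u$,

$$2u(\delta(D))+u(\delta(X))=u(\delta(Y_1))+u(\delta(Y_2))+2u(X_1,X_2)+2u(X_1,Y_2)+2u(X_2,Y_1).\tag{4}$$

Take $u=w$. The left side equals $2h(D)+K$. On the right, each of the first two terms is at least $h(D)$, and the contribution of $z$ to the third is at least $K$. Hence $Y_1$ and $Y_2$ are tight, and no edge of $F$ is counted in the last three terms. By (4),
$$2\chi(D)+\chi(X)=\chi(Y_1)+\chi(Y_2).\qquad∎$$

Let $d(v)$ be the number of edges of $F$ at $v$, and call $v$ *active* if $d(v)>0$. Let $\nu(z)$ be the maximum number of pairwise disjoint hub sets with positive residual requirement. Then $\nu(z)\le t-1$, and $\nu(z)$ does not increase when $z$ increases.

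**Lemma 3.** *In a settled state with $F\ne\emptyset$,*

$$\sum_{v\in V}\max\{d(v)-4,\,0\}\le2\nu(z)-2.$$

*In particular, a settled state with $\nu(z)=0$ has $F=\emptyset$.*

*Proof.* Take a maximal laminar family of tight sets. We claim that its vectors span the vectors of all tight sets. If not, choose a tight set $A$ outside the span that overlaps as few members as possible. By maximality, $A$ overlaps some member $B$. By Proposition 2, the tight sets among $A\cap B$, $A\cup B$, $A\setminus B$ and $B\setminus A$ lie in the span. Lemma 2 then puts $A$ in the span, a contradiction.

Since $x$ is an extreme point with no integral coordinate, there is consequently a laminar family $\mathcal L$ of $|F|$ tight sets with linearly independent vectors. View $\mathcal L$ as a forest under inclusion. A member *owns* those of its vertices that lie in none of its children. We give each member a *quota*, which is a lower bound on the sum of $d(v)$ over the vertices it owns.

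- A leaf that is not a hub set has $x(\delta_F(S))=g(S)\ge3$, so it meets at least four edges of $F$. Its quota is 4.
- For a leaf that is a hub set, $x(\delta_F(S))=g(S)$ is a positive integer, so it meets at least two edges of $F$. Its quota is 2.
- Suppose $S$ has exactly one child $C$. The vector $\chi(S)-\chi(C)$ is non-zero, has entries in $\{0,\pm1\}$, and has an integral inner product with $x$. It therefore has at least two non-zero entries, each belonging to an edge with an end in $S\setminus C$. The quota of $S$ is 2.
- Every other member has quota 0.

Suppose there are $a$ leaves, of which $p$ are hub sets, and $b$ members with exactly one child. The leaves are disjoint, so $p\le\nu(z)$. At most $a-1$ members have two or more children, so $|F|\le2a+b-1$.

No quota exceeds 4. Hence the degrees owned by a member sum to at least its quota plus the sum of $\max\{d(v)-4,0\}$ over its owned vertices. Including the vertices that no member owns, we get

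$$4a-2p+2b+\sum_v\max\{d(v)-4,0\}\ \le\ 2|F|\ \le\ 4a+2b-2.\qquad∎$$

Lemma 3 suggests creating vertices of large degree. Let $u,v$ be distinct active vertices and put $\mu=x(\delta_F(u))$. To *move $u$ to $v$*, do the following:

- delete the edges of $F$ between $u$ and $v$;
- replace every other edge $uu'\in F$ by an edge $vu'$ of the same value;
- add $\lceil\mu\rceil$ to $z_{uv}$.

**Lemma 4.** *A move preserves validity and increases the cost by at most $2d(u)c_{uv}$. It makes $u$ inactive and changes no degree other than those of $u$ and $v$.*

*Proof.* A cut not separating $u$ from $v$ keeps its value under $z+x$. A cut separating them loses at most $\mu$ and gains $\lceil\mu\rceil$. No set becomes live, so the state remains valid. By the triangle inequality, the cost increases by at most $(\mu+\lceil\mu\rceil)c_{uv}\le2d(u)c_{uv}$. The statement about degrees is immediate. ∎

The next lemma is the central step. Its cost bound does not depend on the number of fractional edges.

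**Lemma 5.** *Suppose we are given a settled state and a rational $P\ge1$ with $\nu(z)\le P$. In polynomial time, moves and settling produce a settled state with $|F|<9P$, at an additional cost of at most $26L$.*

*Proof.* Neither operation decreases $z$. By Lemma 3, every settled state we meet therefore satisfies

$$\sum_v\max\{d(v)-4,0\}\le2P.\tag{5}$$

Neither operation creates an active vertex, so there are at most $n$ moves in all.

First, while two active vertices have the same position, move one to the other at no cost. Then settle. If $L=0$, then $F$ is now empty and we are done.

Otherwise, divide $[0,L]$ into $2^j$ equal intervals for each $j\ge0$. These are the *cells of depth $j$*. Each is closed on the left and open on the right, except that the last includes $L$. A vertex belongs to the cells containing its position. Let $J$ be the least integer such that $L/2^J$ is smaller than every positive difference of positions. Then $J$ is polynomial in the input size, and each cell of depth $J$ contains at most one active vertex.

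*Sweeping.* Mark the cell of depth 0. For $j=0,1,\dots,J$, perform the following two steps.

1. While some marked cell of depth $j$ has at least two active vertices and its leftmost active vertex $u$ has $d(u)\le4$, move $u$ to the next active vertex on its right, and settle.
2. Declare *split* every marked cell of depth $j$ that still has at least two active vertices, and mark its two halves.

At step 2 the state is settled, and each cell being split contains a vertex of degree at least 5. By (5), at most $2P$ cells are split at each depth. None is split at depth $J$.

A sweeping move from $u$ to $v$ in a cell $C$ costs at most $8(\pi(v)-\pi(u))$. Afterwards $C$ has no active vertex to the left of $v$. Every later sweeping move takes place in a cell that is disjoint from $C$ or contained in $C$. The intervals $(\pi(u),\pi(v))$ of different moves are therefore disjoint, and sweeping costs at most $8L$ in total.

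*Merging.* Let $s$ be the least integer with $2^s\ge2P$, so that $2^s<4P$. For $j=J-1,J-2,\dots,s$, we arrange that every marked cell of depth $j$ has at most one active vertex. This property already holds at depth $J$, and it holds for all marked cells that were not split. If $s\ge J$, there is nothing to do.

When depth $j$ is reached, each split cell of that depth has at most two active vertices, one in each half. In every such cell with two, move the vertex of smaller degree to the other. Settle after all these moves.

If the two vertices of a cell are $u$ and $v$, the smaller degree is at most

$$4+\tfrac12\bigl(\max\{d(u)-4,0\}+\max\{d(v)-4,0\}\bigr).$$

By (5), the degrees of the vertices moved at depth $j$ sum to at most $4\cdot2P+P=9P$. Each travels a distance of at most $L/2^j$. By Lemma 4, merging costs at most

$$\sum_{j\ge s}\frac{18PL}{2^j}=\frac{36PL}{2^s}\le18L.$$

The marked cells of depth $s$ and the unsplit marked cells of smaller depth partition $[0,L]$. There are at most $2^s$ of them, and each now has at most one active vertex. The final state is settled, so (5) gives
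$$2|F|\le4\cdot2^s+2P<18P.\qquad∎$$

Lemma 5 makes $|F|$ small when $\nu(z)$ is small. The tree $M$ lets us go in the other direction.

**Lemma 6.** *If $\sigma\ge1$ copies of $M$ are added to $z$ in a valid state, the state remains valid and the new vector $z'$ satisfies $\nu(z')\le2|F|/\sigma$.*

*Proof.* A hub set contains a hub and omits vertex 1, so $M$ crosses it. If its residual requirement is still positive, that requirement previously exceeded $\sigma$. By validity, more than $\sigma$ edges of $F$ leave the set. Each edge leaves at most two members of a family of disjoint sets. ∎

We can now state the algorithm. Put

$$\theta=\frac{r_t}{r_l}\ge1,\qquad\sigma=\lceil36\theta\rceil,\qquad R=\left\lceil\frac{\log t}{\log2\theta}\right\rceil,\qquad P_i=\frac{t}{(2\theta)^i}.$$

Then $P_i>1$ for $i<R$, and $P_R\le1$.

**Input:** An instance of multi-SNDP and an integer $t$ with $2\le t<n$.

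**Output:** A feasible multi-subgraph of $G$.

**A0.** Form $G^+$ and find an optimal solution $x^*$ of its relaxation. Find the path and the tree $M$ of Corollary 1.

**A1.** Let $y=(K/r_l)x^*$. Put $z=\lfloor y\rfloor$, and let $F$ be the set of edges where $y$ is fractional, with $x=y-z$ on $F$. Settle.

**A2.** For $i=0,\dots,R-1$: apply Lemma 5 with $P=P_i$, add $\sigma$ copies of $M$ to $z$, and settle.

**A3.** Replace the edges of $z$ by shortest paths of $G$, and return the result.

**Theorem 1.** *Consider an instance of multi-SNDP with positive requirements $r_1\ge\dots\ge r_n=r_l$, and let $2\le t<n$. The algorithm runs in deterministic polynomial time and returns a feasible solution of cost at most $\alpha\cdot LP$, where*

$$\alpha=\frac1{r_l}\left(r_{t+1}+3+152\left\lceil\frac{\log t}{\log(2r_t/r_l)}\right\rceil\right).$$

*Thus $\alpha$ bounds both the integrality gap and the approximation ratio.*

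*Proof.* Every cut has requirement at least $r_l$, and $K\ge r_l$. Hence $y(\delta(S))\ge h(S)$ for all $S$, and the initial state is valid. Its cost is at most $(r_{t+1}+3)LP/r_l$.

We claim that $\nu(z)<P_i$ after $i$ rounds of A2. For $i=0$ this holds because $\nu(z)\le t-1$. If it holds for some $i<R$, then Lemma 5 applies and gives $|F|<9P_i$. Lemma 6 then gives

$$\nu(z)<\frac{18P_i}{36\theta}=P_{i+1},$$

and settling preserves this inequality.

After the last round $\nu(z)<P_R\le1$. By Lemma 3, $F$ is empty, so $z$ is feasible.

Since $\sigma\le37\theta$, Corollary 1 shows that each round adds at most

$$26L+\sigma c(M)\le26\cdot\frac{3LP}{r_l}+37\,\frac{r_t}{r_l}\cdot\frac{2LP}{r_t}=\frac{152\,LP}{r_l}$$

to the cost. This proves the cost bound. There are $R\le\lceil\log_2t\rceil$ rounds, and each takes polynomial time when multiplicities are stored in binary. ∎

Running the algorithm for every $t$ achieves the smallest of these bounds.

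### 3.1 A Family of Examples

Fix $t\ge2$. Let $\mathcal F_{k,t}$ consist of the instances in which $t$ vertices have arbitrary requirements of at least $3k$, and all remaining vertices, of which there is at least one, have requirement $k$.

On this family Jain's bound is 2. The bound of Boyd and Cameron is at least $9/2$, and the bound derived from Kumar and Swamy exceeds 3. The bound of Goemans and Bertsimas is at least
$$\frac32\left(1+\frac{r_m-k}{r_m}\right)\ge\frac52.$$
The guarantee of randomized rounding grows with the number of vertices, which is unrestricted here.

Theorem 1 gives

$$1+\frac{3+152\lceil\log_6t\rceil}{k},$$

which tends to 1 as $k$ grows, uniformly over the family. The order of this bound is exact.

**Proposition 4.** *For odd $k$ and every $t\ge2$, the integrality gap on $\mathcal F_{k,t}$ is at least $1+1/k$.*

*Proof.* Take the shortest path metric of a cycle with $N\ge3$ edges of unit length. Place all $t$ hubs at one point of the cycle, and one vertex of requirement $k$ at each other point. Edges between hubs cost nothing, so the value $k/2$ on every cycle edge shows that $LP\le Nk/2$.

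An integral solution, routed along the cycle, gives multiplicities of which any two sum to at least $k$. As $k$ is odd, at most one of them is below $(k+1)/2$. The cost is therefore at least $(N-1)(k+1)/2$. Now let $N$ grow. ∎

## 4 Application to Instances with Few High Requirements

Taking $r_{t+1}=r_l$ in Theorem 1 gives the following.

**Corollary 2.** *Suppose $2\le t<n$ and at most $t$ vertices have requirement above $r_l$. Then the integrality gap and the approximation ratio are at most*
$$1+\frac{3+152\lceil\log_2t\rceil}{r_l}.$$
*If also $t\le(2r_t/r_l)^a$ for a positive integer $a$, they are at most $1+(3+152a)/r_l$.*

Multi-kEC on at least three vertices satisfies both hypotheses with $t=2$ and $a=1$. By [5, Theorem 1.4], there is an $\varepsilon>0$ such that no polynomial-time algorithm has ratio $1+\varepsilon/k$ for multi-kEC, with $k$ part of the input, unless P = NP. Under that assumption, the second bound of Corollary 2 has the best possible order for each fixed $a$.

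The method also has an additive form. It is informative even for small $r_l$, provided that a spanning tree is cheap relative to the relaxation.

**Corollary 3.** *Suppose $2\le t<n$ and at most $t$ vertices have requirement above $r_l$. Let $\tau$ be the cost of a minimum spanning tree of $G^+$. Then a feasible solution of cost at most*
$$LP+\bigl(3+124\lceil\log_2t\rceil\bigr)\tau$$
*can be found in polynomial time.*

*Proof.* In A1, let $y$ be $x^*$ plus three copies of the minimum spanning tree. Since $K\le r_l+3$, the initial state is valid.

Obtain the Hamiltonian path by shortcutting the doubled tree, and obtain $M$ by shortcutting that path to the hubs. Then $c(M)\le L\le2\tau$.

Run A2 with $\theta$ replaced by 1, so that $\sigma=36$ and $R=\lceil\log_2t\rceil$. The feasibility argument of Theorem 1 is unchanged. Each round costs at most $26L+36c(M)\le124\tau$. ∎
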